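# Learning Every Arm from the Pareto Front: A Sharp Threshold in the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pareto front identification (PFI) for linear bandits, Pareto optimal arms cost no regret, so one would like to learn all other arms from them. We determine how many arms in $\mathbb R^d$ are needed before this is possible on every instance with conflicting objectives. Let $\kappa$ be the distance from the origin to the convex hull of the normalized objectives. The threshold is $(1-\kappa^2)^{-d/2+o(d)}$, which is $2^{d/2+o(d)}$ for two orthogonal objectives.

Below the threshold, every arm set has an instance whose front is a single arm, and the worst-case regret of PFI is $\Omega(\epsilon^{-1}\log(1/\delta))$. Just above it, we construct one arm set on which the front of every instance supports a design within a factor $O(\log^2d)$ of G-optimal. On this set, an algorithm estimates each arm at rate $\tilde O(\sqrt{d/t})$ and identifies the front with expected regret $O(d^2\log^4d)$. This bound is independent of the gaps, the precision, the confidence and the horizon. Finally, on any arm set, learning the parameter in subexponential time costs regret $\Omega(d^2)$.

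## 1 Introduction

A trial that scores treatments on both efficacy and safety usually has several undominated treatments, and none of them incurs Pareto regret. If the rewards are linear in known features, observations of these treatments also carry information about the inferior ones. It is natural to ask whether that information can replace exploration altogether.

Kim, Iyengar and Zeevi (2023) pursue this idea for PFI in linear bandits. They state that all arms can be estimated at rate $\tilde O(\sqrt{d/t})$ with only $O(d^3\log t)$ exploration rounds. They also state that the optimal regret of PFI is of order $d\Delta^{-1}\log(1/\delta)$, where $\Delta$ is the smallest Pareto gap truncated at $\epsilon$. Both statements are made for every spanning arm set.

We ask how far such guarantees can be pushed, and on which arm sets. Our contributions are the following.

(i) With fewer than $(1-\kappa^2)^{-d/2+o(d)}$ arms, some instance has a single Pareto optimal arm. Estimation at rate $t^{-1/2}$ then costs linear regret, and the regret of PFI is unbounded (Theorem 3.3).

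(ii) The exponent is sharp. We construct an arm set of this size on which every instance has a nearly G-optimal design made of robustly Pareto optimal arms (Theorem 4.4). On it, estimation and PFI cost total regret $O(d^2\log^4d)$, uniformly over instances (Theorems 5.1 and 5.2).

(iii) No arm set, of any size, allows the parameter to be learned in $e^{cd}$ rounds with regret $o(d^2)$ (Theorem 5.3).

In particular, the estimation guarantee of Kim et al. (their Theorem 4.2) cannot hold as stated on any arm set below the threshold. Their regret lower bound (their Theorem 5.3) fails on our arm set. We use their formulation but none of their results.

**Table 1.** Guarantees for multi-objective linear bandits.

| | Arms and objectives | Pareto regret | PFI? |
|---|---|---|---|
| Lu et al. (2019) | general | $\tilde O(d\sqrt T)$ | no |
| Kone et al. (2025) | general | not studied | yes |
| Ann and Oh (2026) | objectives span the features | $\tilde O(\sqrt T)$ | no |
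| Theorem 3.3 | every arm set below the threshold | $\Omega(\epsilon^{-1}\log(1/\delta))$ | required |
| Theorem 5.2 | one arm set just above it, $L\ge2$ | $O(d^2\log^4d)$ for all $T$ | yes |

## 2 Related Work

Auer et al. (2016) introduced the gaps and the success condition used here. Kone et al. (2025) solve linear PFI by elimination with G-optimal designs. The tension between regret and identification or estimation has been studied for one objective by Degenne et al. (2019), Zhong et al. (2023) and Simchi-Levi and Wang (2023).

The principle that exploration is free when the optimal arms span the space is known. Hao et al. (2020) use it to obtain bounded, instance-dependent regret in contextual bandits. Kannan et al. (2018) show that fresh Gaussian perturbations of the contexts make greedy play sufficient. Closest to our question, Ann and Oh (2026) obtain implicit exploration from multiple objectives with fixed arms. They assume that the objectives span the feature space, so $L\ge d$.

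Our construction needs only two objectives. Its arms are perturbed once, the instance may be chosen after seeing them, and the regret bound involves no gap.

## 3 Problem Formulation: Pareto Front Identification with Conflicting Objectives

An arm set $\mathcal X$ consists of $K$ distinct vectors in the Euclidean unit ball $B$ that span $\mathbb R^d$. An instance is a matrix $\Theta=(\theta_1,\dots,\theta_L)\in\mathbb R^{d\times L}$. In round $t$ the learner pulls $x_t\in\mathcal X$ and observes $\Theta^\top x_t$ plus noise that is independent of the past. The lower bounds use $N(0,I_L)$ noise. The upper bounds need only that each noise coordinate is centered and 1-sub-Gaussian.

Arm $x'$ dominates $x$ if $\Theta^\top(x'-x)$ is nonnegative and nonzero. The Pareto front $\mathcal P_\star$ is the set of undominated arms. Define
$$
\Delta_\Theta(x)=\max_{x'\in\mathcal X}\min_{\ell}\theta_\ell^\top(x'-x),\qquad M_\Theta(x,x')=\max_\ell\theta_\ell^\top(x-x').
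$$
The Pareto regret is $R(T)=\sum_{t\le T}\Delta_\Theta(x_t)$.

**Definition 3.1 (PFI algorithm).** An $(\epsilon,\delta)$-PFI algorithm stops at an almost surely finite time $\tau$ and outputs a set $\mathcal P$. For every $\Theta$, with probability at least $1-\delta$,
$$
\mathcal P_\star\subseteq\mathcal P\subseteq\{x:\Delta_\Theta(x)\le\epsilon\}.
$$

Identical objectives give a scalar problem, so some conflict must be assumed.

**Definition 3.2 (Agreement).** For $\Theta$ with unit columns, let $\kappa(\Theta)=\operatorname{dist}(0,\operatorname{conv}\{\theta_1,\dots,\theta_L\})$. Fix $L\ge2$ and $0<\kappa_0\le\kappa<1$, and let
$$
\mathcal T=\{\Theta:\ \|\theta_\ell\|=1\text{ for all }\ell,\ \ \kappa_0\le\kappa(\Theta)\le\kappa\}.
$$
Let $\mathcal T^\vartheta$ be the set of matrices whose columns are within $\vartheta$ of those of a member of $\mathcal T$.

Two objectives at angle $\phi$ have agreement $\cos(\phi/2)$, and $L$ orthonormal objectives have agreement $L^{-1/2}$. We call $\Theta$ *equiangular* if its columns are unit vectors with all pairwise inner products equal to $\gamma=(L\kappa^2-1)/(L-1)$. Such a matrix has agreement $\kappa$. Put
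$$
K_d(\kappa)=(1-\kappa^2)^{-d/2}.
$$

Throughout, $c$ and $C$ are positive constants that depend only on $L,\kappa_0,\kappa$ and the parameter $\kappa'$ below. They may change from line to line, and $d$ is assumed sufficiently large.

**Theorem 3.3 (A lower bound for small arm sets).** Let $0<\kappa'<\kappa$, and let $\mathcal X$ be any arm set with $K\le K_d(\kappa')$. There is $c_{\mathcal X}>0$ such that the following hold.

(a) On some equiangular instance $\Theta_0$, one arm is strictly better than every other arm in every objective.

(b) For $\delta\le1/4$ and all sufficiently small $\epsilon$, there is an equiangular instance on which every $(\epsilon,\delta)$-PFI algorithm has
$$
\mathbb E R(\tau)\ge \frac{c_{\mathcal X}}{\epsilon}\log\frac1{2.4\delta}.
$$

(c) Suppose a policy has expected regret $R$ after $T$ rounds on $\Theta_0$. For any estimator, there is an instance with columns within $(1+R)^{-1/2}$ of those of $\Theta_0$ on which some mean reward is misestimated by at least $c_{\mathcal X}(1+R)^{-1/2}$ with probability at least $1/4$.

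## 4 Estimating Rewards with Pareto Optimal Arms Alone

**Overview.** Now fix $\kappa<\rho<\kappa'<1$. Covering the sphere by about $K_d(\rho)$ caps already prevents one arm from winning every objective. We need much more: at least $d$ Pareto optimal arms, well spread in all directions, that stay optimal under small estimation errors.

We proceed in two steps. First, we build a set of about the same size whose two-dimensional projections are all nearly convex (Section 4.1). Second, we replace each of its points by a small Gaussian cloud (Section 4.2). The clouds turn each projected front into a staircase with order $d\log d$ isolated corners. They also give those corners independent components in the other $d-2$ directions. The failure probability is small enough for a union bound over all instances.

### 4.1 A Skeleton with Convex Projections

**Lemma 4.1 (Skeleton).** There are a convex body $\mathcal C$ with $\rho B\subseteq\mathcal C\subseteq B$ and a set $\mathcal Y\subset\mathcal C$ with $|\mathcal Y|\le K_d(\rho)e^{o(d)}$ that have the following property. For every two-dimensional subspace $E$ and every $x\in\mathcal C$, some $y\in\mathcal Y$ satisfies $\|P_E(x-y)\|\le1/d$.

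Here $P_E$ is the orthogonal projection onto $E$. Let $h(a)=\max_{x\in\mathcal C}a^\top x$. For a constant $\eta>0$, call a pair $(a,b)$ of vectors *conflicting* if
$$
h(a)=h(b)=1,\qquad \eta\le\max_{x\in\mathcal C}\min\{a^\top x,b^\top x\}\le1-\eta. \tag{1}
$$

**Lemma 4.2 (Reduction to two objectives).** There are constants $\vartheta\in(0,1/8)$ and $\eta>0$ such that every $\Theta\in\mathcal T^{2\vartheta}$ admits:

- a unit vector $e$ with $e^\top\theta_\ell\ge\kappa_0/2$ for all $\ell$;
- a conflicting pair $(a,b)$ of nonnegative combinations of its columns, each with coefficient sum at most $C$.

### 4.2 Dithering the Skeleton

Choose a constant $\alpha>0$ with $2e^{\alpha d}|\mathcal Y|\le K_d(\kappa')$. For a large constant $A$, put
$$
r=\frac1{A\log d},\qquad s=\frac r{\sqrt d},\qquad \beta=\frac dr .
$$
Let $\mathcal Z$ be a Poisson process on $\mathbb R^d$ with intensity
$$
\nu=e^{\alpha d}\sum_{y\in\mathcal Y}N(y,s^2I_d).
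$$
Thus each $y$ is replaced by a Poisson number of independent points $y+sg$, with $g$ standard Gaussian. The constants in the next lemma do not depend on $A$.

**Lemma 4.3 (A long staircase).** There are an integer $n\in[c\beta,C\beta]$ and a number $\mu_0\ge c/\beta$ such that the following holds for each conflicting pair $(a,b)$. With probability at least $1-e^{Cd\log d-c\beta}$, either $\mathcal Z\not\subset2B$, or some $S\subset\mathcal Z$ of size $n$ satisfies
$$
\max\{a^\top(z-x),\,b^\top(z-x)\}\ge\mu_0\quad\text{for all }z\in S,\ x\in\mathcal Z\setminus\{z\},
$$
and $\frac1n\sum_{z\in S}zz^\top\succeq cs^2I_d$.

Our arm set is $\mathcal Z/2$.

**Theorem 4.4 (Every front is a good design).** Let $\kappa<\kappa'<1$. There are an arm set $\mathcal X$ with $K\le K_d(\kappa')$, an integer $n\le Cd\log d$, and a margin $\mu=c/(d\log d)$ with the following property. Every $\Theta\in\mathcal T^{2\vartheta}$ has a set $S(\Theta)$ of $n$ arms such that:

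(a) $M_\Theta(x,x')\ge\mu$ for all $x\in S(\Theta)$ and $x'\in\mathcal X\setminus\{x\}$;

(b) $\displaystyle \frac1n\sum_{x\in S(\Theta)}xx^\top\succeq\frac{c}{d\log^2d}\,I_d$;

(c) $\displaystyle\sum_{x\in\mathcal X}e^{-\Delta_\Theta(x)/\mu}\le d^{C}$.

By (a), the arms of $S(\Theta)$ are Pareto optimal with a margin. By (b), the uniform design on them has G-criterion $O(d\log^2d)$, while the optimum over all designs is $d$ (Kiefer and Wolfowitz, 1960). By (c), few of the exponentially many arms are near the front. This last property is what gives regret $\tilde O(d^2)$ rather than $\tilde O(d^3)$.

## 5 Algorithm for Pareto Front Identification with Bounded Regret

### 5.1 Sampling from the Estimated Front

Use the arm set of Theorem 4.4. Let $S(\Theta)$ be the first $n$-subset, in a fixed order, that satisfies (a) and (b). Write the right side of (b) as $(4/W)I_d$, so that $W=O(d\log^2d)$. Define
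$$
v_j=\frac{W}{n2^j},\qquad w_j=\sqrt{2v_j\log\frac{4K^2L(j+1)^2}{\delta}}.
$$

**Algorithm 1.** Let $S_0=S(\Theta^\circ)$ for an arbitrary fixed $\Theta^\circ\in\mathcal T$. For $j=0,1,2,\dots$:

1. Pull each arm of $S_j$ exactly $2^j$ times. Let $\widehat\Theta_j$ be the least-squares estimate from this phase alone.
2. Let $\mathcal P_j=\{x:\Delta_{\widehat\Theta_j}(x)\le w_j\}$. Stop and output $\mathcal P_j$ if $2w_j\le\epsilon$, or if $M_{\widehat\Theta_j}(x,x')>w_j$ for all $x\in\mathcal P_j$ and $x'\ne x$.
3. Set $S_{j+1}=S(\widehat\Theta_j)$ if $\widehat\Theta_j\in\mathcal T^{2\vartheta}$, and $S_{j+1}=S_0$ otherwise.

The sampling rule does not depend on $\epsilon$ or $\delta$. The *anytime version* omits step 2.

### 5.2 Sample Complexity and Regret Analysis

Let $\Delta_{\min}$ be the smallest of the numbers $\Delta_\Theta(x)$ for $x\notin\mathcal P_\star$ and $M_\Theta(x,x')$ for $x\in\mathcal P_\star$, $x'\ne x$. Let $\Delta=\min\{1,\max\{\epsilon,\Delta_{\min}\}\}$.

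**Theorem 5.1 (Estimation error and sample complexity).** Let $\Theta$ be arbitrary. In the anytime version, for each $t\ge n$ and each arm $x$, the latest estimate satisfies
$$
\|(\widehat\Theta-\Theta)^\top x\|_\infty\le C\log d\,\sqrt{\frac{d\log(2L/\delta)}t}
$$
with probability at least $1-\delta$. Algorithm 1 is an $(\epsilon,\delta)$-PFI algorithm, and with probability at least $1-\delta$,
$$
\tau\le \frac{Cd\log^2d}{\Delta^2}\,\log\frac{K\log(4/\Delta)}\delta .
$$

Up to powers of $\log d$, these are the usual guarantees for a fixed G-optimal design that ignores regret.

**Theorem 5.2 (An upper bound on Pareto regret).** The anytime version satisfies
$$
\sup_{\Theta\in\mathcal T^\vartheta}\ \mathbb E_\Theta\sum_{t=1}^\infty\Delta_\Theta(x_t)\le Cd^2\log^4d .
$$
The same bound therefore holds for $\mathbb E_\Theta R(\tau)$, for every $\epsilon$ and $\delta$.

Theorems 3.3 and 5.2 locate the threshold. The smallest arm set on which PFI is possible with regret bounded uniformly in $\Theta\in\mathcal T$, $\epsilon$ and $\delta$ has size
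$$
(1-\kappa^2)^{-d/2+o(d)}.
$$
The answer is unchanged if regret is measured only on equiangular instances. For $L$ orthonormal objectives it is $\left(\frac L{L-1}\right)^{d/2+o(d)}$.

Our algorithm learns $\Theta$ to constant Euclidean accuracy in $O(d^2\log^2d)$ rounds. No choice of arms makes this task substantially cheaper in regret.

**Theorem 5.3 (A regret lower bound for every arm set).** Let $\mathcal X$ be an arm set of any size, and let $T\le e^{cd}$. Suppose that after $T$ rounds a policy outputs $\widehat\theta$ with $\mathbb P_\Theta(\|\widehat\theta-\theta_1\|\le1/10)\ge3/4$ for all $\Theta\in\mathcal T$. Then $\mathbb E_\Theta R(T)\ge cd^2$ for some $\Theta\in\mathcal T$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
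- H. Ann, M. Oh. Blessings of multiple good arms in multi-objective linear bandits. arXiv:2602.12901, 2026.
- P. Auer, C.-K. Chiang, R. Ortner, M. Drugan. Pareto front identification from stochastic bandit feedback. AISTATS, 2016.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- R. Degenne, T. Nedelec, C. Calauzènes, V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. AISTATS, 2019.
- B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
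- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- W. Kim, G. Iyengar, A. Zeevi. Learning the Pareto front using bootstrapped observation samples. arXiv:2306.00096, 2023.
- C. Kone, E. Kaufmann, L. Richert. Bandit Pareto set identification in a multi-output linear model. AISTATS, 2025.
- S. Lu, G. Wang, Y. Hu, L. Zhang. Multi-objective generalized linear bandits. IJCAI, 2019.
- C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 1963.
- M. Sabin, R. Gray. Product code vector quantizers for waveform and voice coding. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 1984.
- D. Simchi-Levi, C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. AISTATS, 2023.
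- R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
- Z. Zhong, W. C. Cheung, V. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. *TMLR*, 2023.

## A Missing Proofs

### A.1 Proof of Theorem 3.3

For $L=2$, part (a) follows from the spherical isodiametric inequality. To treat every $L$, we project correlated Gaussian vectors onto a normal cone.

**Step 1. A large normal cone.** The cones $\{\theta:\theta^\top x\ge\theta^\top x'\text{ for all }x'\in\mathcal X\}$, for $x\in\mathcal X$, cover $\mathbb R^d$. So the cone $N$ of some arm $x_\star$ has spherical measure at least $1/K$. Every interior point of $N$ has $x_\star$ as its unique best arm.

Let $\Pi$ be the metric projection onto $N$. It is 1-Lipschitz and satisfies $\langle\Pi g,g\rangle=\|\Pi g\|^2$. For a standard Gaussian $g$, let $pd=\mathbb E\|\Pi g\|^2$. This is the statistical dimension of Amelunxen et al. (2014).

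Fix $\kappa''\in(\kappa',\kappa)$. By Lemma B.1, $N$ has larger measure than a cap of radius $\arccos\kappa''$. Hence, with probability at least $1/2$, the vector $g$ is within angle $\pi/2-\arccos\kappa''$ of $N$. On that event $\|\Pi g\|^2\ge(1-\kappa''^2)\|g\|^2$. Both norms have variance at most 1, so
$$
p\ge1-\kappa''^2-o(1).
$$

**Step 2. An equiangular frame in the cone.** For $u\in[-1/(L-1),1]$, let $g_1,\dots,g_L$ be jointly Gaussian standard vectors with cross-covariances $uI_d$. Put $\psi(u)=\mathbb E\langle\Pi g_1,\Pi g_2\rangle/(pd)$. This function is continuous, and $\psi(1)=1$. By Cauchy–Schwarz,
$$
2(1-u)pd=\mathbb E\langle\Pi g_1-\Pi g_2,\,g_1-g_2\rangle\le\sqrt{2(1-\psi(u))pd}\,\sqrt{2(1-u)d}.
$$
Thus $\psi(u)\le1-(1-u)p$.

Recall that $\gamma=1-(1-\kappa^2)L/(L-1)$. Fix $\gamma'$ strictly between $1-(1-\kappa''^2)L/(L-1)$ and $\gamma$. Then $\psi(-1/(L-1))<\gamma'$, so $\psi(u)=\gamma'$ for some $u$.

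Let $G_\gamma=(1-\gamma)I_L+\gamma\mathbf 1\mathbf 1^\top$. By the Gaussian Poincaré inequality, each $\langle\Pi g_i,\Pi g_j\rangle$ has variance $O(d)$. So some realization of $U=(\Pi g_1,\dots,\Pi g_L)/\sqrt{pd}$ has $U^\top U=G_{\gamma'}+o(1)$. After an arbitrarily small perturbation, its columns lie in the interior of $N$. Set
$$
\Theta_0=U(U^\top U)^{-1/2}G_\gamma^{1/2}.
$$
Its Gram matrix is $G_\gamma$, so it is equiangular.

The matrix multiplying $U$ converges to $G_{\gamma'}^{-1/2}G_\gamma^{1/2}$. This limit has an eigenvalue $q_1>1$ on $\mathbf 1$ and an eigenvalue $q_2\in(0,1)$ on $\mathbf 1^\perp$. It therefore equals $q_2I+(q_1-q_2)\mathbf 1\mathbf 1^\top/L$, which has positive entries. So the columns of $\Theta_0$ are interior to $N$, which proves (a).

**Step 3. The regret of PFI.** Call an arm *transverse* if it is not a multiple of $x_\star$. Let $m(\Theta)$ be the smallest gap $\Delta_\Theta(x)$ of a transverse arm. This function is continuous, and $m(\Theta_0)>0$.

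Because $\mathcal X$ spans, some vertex of its convex hull is transverse. Rotating $\Theta_0$ so that this vertex maximizes the first objective gives $m=0$. Since $SO(d)$ is connected, for small $\epsilon$ there is an equiangular $\Theta$ with $m(\Theta)=2\epsilon$.

Let $x'$ attain this minimum, and let $z\neq0$ be its component orthogonal to $x_\star$. Form $\Theta'$ by adding $3\epsilon z/\|z\|^2$ to every column. This raises every reward of $x'$ by $3\epsilon$ and leaves multiples of $x_\star$ unchanged. So under $\Theta'$, no multiple of $x_\star$ dominates $x'$, and some transverse arm is Pareto optimal.

A correct output therefore contains a transverse arm under $\Theta'$ and contains none under $\Theta$. Each transverse pull costs regret at least $2\epsilon$ under $\Theta$. Lemma B.4 gives
$$
\log\frac1{2.4\delta}\le\frac{9L\epsilon^2}{2\|z\|^2}\cdot\frac{\mathbb E_\Theta R(\tau)}{2\epsilon}.
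$$
There are finitely many possible $z$, so (b) follows.

**Step 4. Estimation.** Take any transverse $x'$ and define $z$ as above. Add $\xi z/\|z\|$ to every column of $\Theta_0$. The divergence between the two laws of the history is at most $L\xi^2R/(2m(\Theta_0))$. This is at most $1/2$ when $\xi$ is a small multiple of $(1+R)^{-1/2}$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The rewards of $x'$ differ by $\xi\|z\|$, so (c) follows. ∎

### A.2 Proof of Lemma 4.1

We combine a gain–shape product code (Sabin and Gray, 1984) with the Shapley–Folkman lemma.

Split the coordinates into $k=\lfloor\sqrt d\rfloor$ blocks of sizes $d_i=\Theta(\sqrt d)$. In block $i$, let $Z_i$ be the centers of a covering of the unit sphere by caps of radius $\arccos\rho$. By Lemma B.1, we can take $\prod_i|Z_i|\le K_d(\rho)e^{o(d)}$. The polytope $P_i=\operatorname{conv}Z_i$ lies between the balls of radii $\rho$ and $1$. Define
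$$
\mathcal C=\{(w_1p_1,\dots,w_kp_k):\ w\in\mathbb R_+^k,\ \|w\|\le1,\ p_i\in P_i\}.
$$
This is the set where the squared gauges of the $P_i$ sum to at most 1. Hence it is convex, and $\rho B\subseteq\mathcal C\subseteq B$.

Let $\mathcal Y$ consist of the points of this form that satisfy two conditions. Each $w_i$ is a multiple of $d^{-2}$. Each $p_i$ lies in $Z_i$, except for at most two that lie in a fixed $d^{-2}$-net of $P_i$. Then
$$
|\mathcal Y|\le e^{O(\sqrt d\log d)}\prod_i|Z_i|.
$$

Given $x=(w_ip_i)_i$ and $E$, apply Lemma B.2 to the planar sets $w_iP_EZ_i$. It lets us change the $p_i$, without changing $P_Ex$, so that all but at most two lie in $Z_i$. Round each $w_i$ down, and move the exceptional points to their nets. This moves the vector by at most $(\sqrt k+1)/d^2\le1/d$. ∎

### A.3 Proof of Lemma 4.2

Take $\vartheta=\min\{\kappa_0,\rho-\kappa\}/8$. Let $\Theta^\circ\in\mathcal T$ have columns within $2\vartheta$ of those of $\Theta$. Let $\Theta^\circ\lambda$ be the point of the convex hull of its columns nearest the origin, and let $e$ be its direction. Then $e^\top\theta_\ell\ge\kappa_0-2\vartheta\ge\kappa_0/2$. Also,
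$$
\sum_\ell h(\lambda_\ell\theta_\ell)-h(\Theta\lambda)\ge\rho(1-2\vartheta)-\kappa-2\vartheta\ge\frac{\rho-\kappa}2 .
$$
By telescoping, for some $\ell$ the vectors $a'=\sum_{j<\ell}\lambda_j\theta_j$ and $b'=\lambda_\ell\theta_\ell$ satisfy
$$
h(a')+h(b')-h(a'+b')\ge\eta_0:=\frac{\rho-\kappa}{2L}.
$$
The left side is at most $2\min\{\|a'\|,\|b'\|\}$, so $h(a'),h(b')\in[\rho\eta_0/2,\,2]$.

Set $a=a'/h(a')$ and $b=b'/h(b')$, and let $\psi$ be the max–min in (1). Since $h(a'+b')\ge\psi\,(h(a')+h(b'))$, we have $\psi\le1-\eta_0/4$. Taking $x=\rho e$ gives $\psi\ge\rho\kappa_0/4$. So $\eta=\min\{\eta_0,\rho\kappa_0\}/4$ works. ∎

### A.4 Proof of Lemma 4.3

**Lemma A.1 (Translating a set).** Let $H$ be a Borel set with $\nu(H)>0$. The function $F(z)=\log\nu(H+z)$ is smooth and satisfies $\nabla^2F\succeq-s^{-2}I$. Moreover,
$$
\nu(H+z)\le\max\{1,\nu(H)\}\,e^{C\beta\|z\|}.
$$

*Proof.* Expanding the Gaussian densities shows that $F(z)+\|z\|^2/(2s^2)$ is the logarithm of an everywhere finite Laplace transform of a positive measure. It is therefore smooth and convex. Wherever $F(z)\ge0$,
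$$
Cd\ge\log\nu(\mathbb R^d)\ge F(z+s^2\nabla F(z))\ge s^2\|\nabla F(z)\|^2/2 .
$$
Since $\sqrt d/s=\beta$, the function $\max\{F,0\}$ is $C\beta$-Lipschitz. ∎

Fix a conflicting pair and let $E=\operatorname{span}(a,b)$. Both $\|a\|$ and $\|b\|$ lie in $[1,1/\rho]$. We claim that $\|b-ua\|\ge\eta/2$ for all real $u$.

- If $u\le0$, the maximizer $x$ in (1) has $\eta\le b^\top x\le\|b-ua\|$.
- If $u>0$, then $1=h(b)\le u+\|b-ua\|$. A point $x\in\mathcal C$ with $a^\top x=1$ then has $1-\eta\ge b^\top x\ge1-2\|b-ua\|$.

So the singular values of the matrix $(a,b)$ lie in $[c,C]$. Define
$$
Q(\sigma,\zeta)=\{x:\ a^\top x\ge\zeta+\sigma,\ \ b^\top x\ge\zeta-\sigma\},\qquad f(\sigma,\zeta)=\log\nu(Q(\sigma,\zeta)).
$$
These quadrants are translates of $Q(0,0)$ by a bounded linear function of $(\sigma,\zeta)$. By Lemma A.1, $\nabla^2f\succeq-Cs^{-2}I_2$.

**Step 1. The intensity falls steeply.** We show that, for a constant $c_0>0$,
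$$
f(\sigma,\zeta)\le0\quad\Longrightarrow\quad-\partial_\zeta f(\sigma,\zeta)\ge c_0\beta. \tag{2}
$$
For $y\in\mathcal Y$, let $p_y(\zeta)=\mathbb P(y+sg\in Q(\sigma,\zeta))$. By Prékopa's theorem, $p_y$ is log-concave. It is also the upper tail of an $(s/\rho)$-Lipschitz function of $g$. Let $m$ be the median of that function.

If $f\le0$, then $\Lambda:=-\log p_y(\zeta)\ge\alpha d$. Gaussian concentration gives $\zeta-m\le s\sqrt{2\Lambda}/\rho$. By concavity,
$$
-(\log p_y)'(\zeta)\ge\frac{\Lambda-\log2}{\zeta-m}\ge \frac{c\sqrt d}s .
$$
Since $\partial_\zeta f$ is a weighted average of the $(\log p_y)'$, (2) follows.

Define the level curve $\varphi$ by $f(\sigma,\varphi(\sigma))=0$. It is well defined and smooth, by (2). Also $|\varphi'|\le1$, because $f$ decreases in each of $\zeta+\sigma$ and $\zeta-\sigma$. Differentiating twice gives
$$
\varphi''=\frac{(1,\varphi')\,\nabla^2f\,(1,\varphi')^\top}{-\partial_\zeta f}\ge-\frac{C}{s^2\beta}=-\frac Cr. \tag{3}
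$$

**Step 2. The level curve follows the front of $\mathcal C$.** Let
$$
\varphi_0(\sigma)=\max_{x\in\mathcal C}\min\{a^\top x-\sigma,\ b^\top x+\sigma\}.
$$
This function is concave and 1-Lipschitz. We claim that
$$
|\varphi-\varphi_0|\le Cr. \tag{4}
$$
For $u>0$, a point $y+sg$ lies in $Q(\sigma,\varphi_0(\sigma)+u)$ only if $s\max\{a^\top g,b^\top g\}\ge u$. Since $\nu(\mathbb R^d)\le e^{Cd}$, this quadrant has intensity below 1 when $u=Cr$. Conversely, Lemma 4.1 gives a center whose cloud puts at least half its mass in $Q(\sigma,\varphi_0(\sigma)-2r)$. That quadrant has intensity above 1. This proves (4).

Let $I=[-\eta/4,\eta/4]$. By (1), for $\sigma\in I$,
$$
\varphi_0(\sigma)\pm\sigma\ge\eta/2,\qquad 1\pm\sigma-\varphi_0(\sigma)\ge\eta/2. \tag{5}
$$
The convex function $1+\sigma-\varphi_0(\sigma)$ vanishes at $\sigma=-1/\rho$, as one sees by taking $x$ with $b^\top x=1$. Its slopes on $I$ are therefore at least $\omega:=\rho\eta/4$. By symmetry, all slopes of $\varphi_0$ on $I$ have absolute value at most $1-\omega$.

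**Step 3. The level curve trades one objective for the other.** We show that
$$
\int_I(1-|\varphi'|)\ge c. \tag{6}
$$
Cut $I$ into intervals of length $C_1r$, with $C_1$ a large constant, and discard the remainder. By (4) and the mean value theorem, each interval contains a point where $|\varphi'|\le1-\omega/2$.

Take three consecutive intervals, with such points $\sigma'$ in the first and $\sigma''$ in the third. One possibility is that $|\varphi'|\le1-\omega/4$ throughout $[\sigma',\sigma'']$. Otherwise, within $[\sigma',\sigma'']$ the derivative $\varphi'$ crosses one of the bands
$$
[1-\omega/2,\ 1-\omega/4],\qquad[-1+\omega/4,\ -1+\omega/2]
$$
*downward*. By (3), such a crossing takes length at least $cr$. In either case the triple contributes at least $cr$ to the integral. There are at least $c/r$ disjoint triples, which proves (6).

**Step 4. Many isolated corners.** By (6), we can choose $\sigma_1<\dots<\sigma_N$ in $I$, with $N=40\lfloor c\beta\rfloor$, such that
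$$
\int_{\sigma_i}^{\sigma_{i+1}}(1-|\varphi'|)=\frac{20}{c_0\beta}.
$$
Put $a_i=\varphi(\sigma_i)+\sigma_i$ and $b_i=\varphi(\sigma_i)-\sigma_i$. At each step, $a_i$ increases and $b_i$ decreases by at least $20/(c_0\beta)$. By (4) and (5), $a_i,b_i\ge\eta/4$. Define
$$
Q_i=Q(\sigma_i,\varphi(\sigma_i)),\qquad Q_i^+=Q(\sigma_i,\varphi(\sigma_i)-\mu_0).
$$
Here $\mu_0=c/\beta$ is small enough that $c_0\beta\mu_0\le1$ and, by Lemma A.1, $\nu(Q_i^+)\le2$. Recall that $\nu(Q_i)=1$.

For $k\ge1$, let $\sigma$ bisect the integral of $1-|\varphi'|$ over $[\sigma_i,\sigma_{i+k}]$. Then
$$
Q_i^+\cap Q_{i+k}^+\subseteq Q\Big(\sigma,\ \varphi(\sigma)+\frac{10k}{c_0\beta}-\mu_0\Big).
$$
So (2) gives
$$
\nu(Q_i^+\cap Q_{i+k}^+)\le e^{-9k}. \tag{7}
$$

By monotonicity of $a_i$ and $b_i$, the indices $i$ with $x\in Q_i^+$ are consecutive. Let $q(x)$ be their number, and let $D_i=\{x\in Q_i^+:q(x)=1\}$. The sets $D_i$ are disjoint, and $\nu(D_i\cap Q_i)\ge1-2e^{-9}$.

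Consider the event that $D_i$ contains exactly one point of $\mathcal Z$ and that this point lies in $Q_i$. These events are independent, and each has probability at least $(1-2e^{-9})e^{-2}>1/8$. So at least $N/10$ of them occur, except with probability $e^{-cN}$.

The number of indices for which $Q_i^+\setminus D_i$ contains a point is at most $J=\sum_{x\in\mathcal Z}q(x)\mathbb 1\{q(x)\ge2\}$. The exponential formula for Poisson processes and (7) give
$$
\log\mathbb Ee^{J}\le N\sum_{k\ge1}e^{k+1}e^{-9k}\le N/100.
$$
Hence $J\le N/20$, except with probability $e^{-N/25}$.

Outside these two exceptional events, there are $n=N/20$ indices $i_1<\dots<i_n$ such that $Q^+_{i_m}$ contains exactly one point $z_m$, and $z_m\in D_{i_m}\cap Q_{i_m}$. Take the first $n$ such indices and let $S=\{z_1,\dots,z_n\}$. Every point other than $z_m$ lies outside $Q_{i_m}^+$, which gives the margin $\mu_0$.

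**Step 5. The corners are well spread.** Let $m'=m+n/2$, and write $i=i_m$ and $j=i_{m'}$. Since $z_m\in Q_i\setminus Q_{i+1}^+$, we have $a^\top z_m<a_{i+1}$. Hence
$$
a^\top(z_{m'}-z_m)\ge a_j-a_{i+1}\ge c.
$$
Similarly $b^\top z_{m'}<b_i\le b^\top z_m$. All four inner products are at least $\eta/4$, so
$$
(a^\top z_{m'})(b^\top z_m)-(a^\top z_m)(b^\top z_{m'})\ge c .
$$
If $\mathcal Z\subset2B$, it follows that $\max\{|v^\top z_m|,|v^\top z_{m'}|\}\ge c$ for every unit $v\in E$. So there is a constant $c_1>0$ such that $\frac1n\sum_m(v^\top z_m)^2\ge c$ for all unit $v$ with $\|P_{E^\perp}v\|\le c_1$.

Now fix a unit $v$ with $\|P_{E^\perp}v\|>c_1$. Condition on the centers of all points of $\mathcal Z$ and on the $E$-components of their offsets. These data determine which points form $S$. Conditionally, the $v^\top z_m$ are independent Gaussians with variance at least $c_1^2s^2$.

Their joint density is at most $(\sqrt{2\pi}c_1s)^{-n}$, and a ball of radius $c_2s\sqrt n$ in $\mathbb R^n$ has volume at most $(\sqrt{2\pi e}\,c_2s)^n$. For a small constant $c_2$, therefore,
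$$
\mathbb P\Big(\frac1n\sum_m(v^\top z_m)^2\le c_2^2s^2\Big)\le e^{-n}.
$$
Take a union bound over a $(c_2s/4)$-net of these directions, which has size $e^{Cd\log d}$. When $\mathcal Z\subset2B$, the lower bound extends to all of them with $c_2/2$ in place of $c_2$. ∎

### A.5 Proof of Theorem 4.4

With probability $1-o(1)$, the size $|\mathcal Z|$ is within a factor 2 of $\nu(\mathbb R^d)$, so $|\mathcal Z|\le K_d(\kappa')$. The expected number of offsets with $\|sg\|>1$ is at most $e^{Cd}e^{-d(1/r-1)^2/2}=o(1)$. So $\mathcal Z\subset2B$ with probability $1-o(1)$.

**Step 1. Properties (a) and (b).** Choose a $(\mu_0/8)$-net of the set of conflicting pairs, of size $e^{Cd\log d}$. Since $\beta=Ad\log d$, for $A$ large the conclusion of Lemma 4.3 holds on the whole net with probability $1-o(1)$. Fix this $A$.

Differences of points have norm at most 4, so every conflicting pair inherits a set $S$ with margin $\mu_0/2$. For $\Theta\in\mathcal T^{2\vartheta}$, use the pair from Lemma 4.2. A margin for $a$ or $b$ gives a margin for some column of $\Theta$, so $M_\Theta(z,x)\ge c/\beta$ for $z\in S$ and $x\ne z$. Finally, $s^2=1/(A^2d\log^2d)$.

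**Step 2. Property (c).** Given their number, the points of $\mathcal Z$ are i.i.d. Intersections of $L$ half-spaces have VC dimension $O(d)$, and $\log|\mathcal Z|=O(d)$. By Lemma B.3(a), with probability $1-o(1)$ every such intersection $H$ satisfies
$$
|\mathcal Z\cap H|\le4\nu(H)+d^3,\qquad \nu(H)\le4|\mathcal Z\cap H|+d^3. \tag{8}
$$

Fix $\Theta\in\mathcal T^{2\vartheta}$ and an integer $k\ge0$, and compute gaps within $\mathcal Z$. Cover $[-4,4]^L$ by at most $d^C$ cubes of side $1/\beta$. Suppose the cube with lowest corner $q$ contains $\Theta^\top x$ for some $x\in\mathcal Z$ with $\Delta_\Theta(x)\le k/\beta$. Then
$$
H=\{x':\ \theta_\ell^\top x'>q_\ell+(k+1)/\beta\ \text{ for all }\ell\}
$$
contains no point of $\mathcal Z$. By (8), $\nu(H)\le d^3$.

With $e$ from Lemma 4.2, the set $\{x':\Theta^\top x'\ge q\}$ lies in $H-C(k+1)\beta^{-1}e$. By Lemma A.1 and (8), it contains at most $5d^3e^{C(k+1)}$ points. Summing over the cubes,
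$$
|\{x\in\mathcal Z:\Delta_\Theta(x)\le k/\beta\}|\le d^Ce^{Ck}.
$$
Summing over $k$ gives (c) when $\mu\beta$ is a small enough constant.

All these events hold together with positive probability. Passing to $\mathcal X=\mathcal Z/2$ changes only the constants, and $\mathcal X$ spans by (b). ∎

### A.6 Proof of Theorem 5.1

In every phase, the design matrix is at least $(4/v_j)I_d$ and is fixed before the phase starts. So for every $\ell$, every fixed $z$ with $\|z\|\le2$, and every $u\ge0$,
$$
\mathbb P\big(z^\top(\widehat\theta_{j,\ell}-\theta_\ell)\ge u\big)\le e^{-u^2/(2v_j)}. \tag{9}
$$
At time $t\ge n$, the last completed phase has $n2^j\ge t/4$. This gives the estimation bound.

By (9), with probability at least $1-\delta$, all differences of mean rewards are estimated to within $w_j$ in every phase $j$. The same then holds for all values of $\Delta_\Theta$ and $M_\Theta$. In particular,
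$$
\mathcal P_\star\subseteq\mathcal P_j\subseteq\{x:\Delta_\Theta(x)\le2w_j\}.
$$
So the first stopping condition gives a correct output. Under the second, every $x\in\mathcal P_j$ has $M_\Theta(x,x')>0$ for all $x'\neq x$, and hence $\mathcal P_j=\mathcal P_\star$.

If $2w_j<\Delta$, one of the two conditions holds. Solving for $j$ and summing the phase lengths gives the bound on $\tau$. ∎

### A.7 Proof of Theorem 5.2

Fix $\Theta\in\mathcal T^\vartheta$. Phase $j+1$ has length $2W/v_j$, and each of its rounds costs at most $G_j=\max_{x\in S_{j+1}}\Delta_\Theta(x)\le4$.

**Step 1. Early phases.** Phase 0 and the phases $j+1$ with $v_j>c/d$ have total length $O(dW)$. For the other phases, (9) and a $1/2$-net of the sphere give
$$
\mathbb P(\widehat\Theta_j\notin\mathcal T^{2\vartheta})\le L5^de^{-\vartheta^2/(8v_j)}\le e^{-\vartheta^2/(16v_j)}.
$$
These events contribute $O(W)$ to the expected regret in total.

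**Step 2. The chance of selecting a dominated arm.** Let $\mathcal E_j=\{\widehat\Theta_j\in\mathcal T^{2\vartheta}\}$. Suppose $\Delta_\Theta(x)>0$, and let $x'$ attain the maximum in its definition. If $\mathcal E_j$ holds and $x\in S_{j+1}$, then Theorem 4.4(a) gives an objective $\ell$ with
$$
(\widehat\theta_{j,\ell}-\theta_\ell)^\top(x-x')\ge\Delta_\Theta(x)+\mu .
$$
By (9), this has probability at most $Le^{-(\Delta_\Theta(x)+\mu)^2/(2v_j)}$.

Let $Z=d^C$ be the bound in Theorem 4.4(c), and put
$$
u_j=\frac{12v_j}\mu+\sqrt{6v_j\log(LZ)}.
$$
If $\Delta_\Theta(x)+\mu\ge u_j$, splitting the exponent into three equal parts gives
$$
\frac{(\Delta_\Theta(x)+\mu)^2}{2v_j}\ge\frac{2\Delta_\Theta(x)}\mu+\log(LZ)+\frac{\mu^2}{6v_j}.
$$
Sum gap times probability over these arms, using $ue^{-u/\mu}\le\mu$ and Theorem 4.4(c). Every other arm has gap at most $(u_j-\mu)_+$. Therefore
$$
\mathbb E[G_j\mathbb 1_{\mathcal E_j}]\le(u_j-\mu)_++\mu e^{-\mu^2/(6v_j)}.
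$$

**Step 3. Summing over phases.** The first term vanishes unless $v_j\ge c\mu^2/\log d$, which leaves $O(\log d)$ phases with $v_j\le c/d$. Since $v_j$ halves in each phase,
$$
\sum_{j:\,v_j\le c/d}\frac{2W}{v_j}(u_j-\mu)_+\le\frac{CW\log d}\mu,\qquad \sum_j\frac{2W}{v_j}\,\mu e^{-\mu^2/(6v_j)}\le\frac{CW}\mu .
$$
The total is $O(dW+W\mu^{-1}\log d)=O(d^2\log^4d)$. ∎

### A.8 Proof of Theorem 5.3

Until a policy has gathered order $d$ bits of information, it behaves as if it had only $e^{cd}$ arms. We choose an instance on which one of those arms dominates the rest.

Let $\chi=\kappa/20$, and let $\alpha>0$ now denote a sufficiently small constant. Assume $T\le e^{\alpha d/2}$.

**Step 1. A reference law.** Let $V_t=\sum_{i\le t}x_ix_i^\top$ and $D_t=\log\det(I+V_t/(\alpha d))$. Let $\tau$ be the smaller of $T$ and the first time $D_t\ge\alpha d$. Then $D_\tau\le\alpha d+1$.

Let $\mathbb P_\Theta$ be the law of the history up to $\tau$, including $\widehat\theta$ when $\tau=T$. Let $\mathbb Q$ be the mixture of these laws over independent columns $N(0,I_d/(\alpha d))$. We use the standard Gaussian mixture calculation (Kakade and Ng, 2004; Abbasi-Yadkori et al., 2011).

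For each column, the integrated likelihood equals $e^{-D_\tau/2}$ times the maximum over $\theta$ of the likelihood multiplied by $e^{-\alpha d\|\theta\|^2/2}$. So for every $\Theta$ with unit columns,
$$
\frac{d\mathbb P_\Theta}{d\mathbb Q}\le e^{L(D_\tau+\alpha d)/2}\le\Lambda:=e^{2L\alpha d}. \tag{10}
$$

**Step 2. A small set of relevant arms.** Weight each arm by its expected number of pulls up to $\tau$ under $\mathbb Q$. The total weight is at most $T$. Apply Lemma B.3(b) to complements of closed balls. It gives a nonempty $\mathcal X'\subseteq\mathcal X$, with $|\mathcal X'|\le e^{3L\alpha d}$, such that any ball containing $\mathcal X'$ misses weight at most $1/(16\Lambda)$. By (10), for every such ball and every $\Theta\in\mathcal T$,
$$
\mathbb P_\Theta(\text{some }x_t\text{ with }t\le\tau\text{ lies outside the ball})\le1/16. \tag{11}
$$

**Step 3. Parameters that can be guessed early.** Call a unit vector $\theta$ *heavy* if
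$$
\mathbb Q(\tau=T,\ \|\widehat\theta-\theta\|\le1/10)\ge\frac1{4\Lambda}.
$$
Heavy vectors more than $1/5$ apart give disjoint events. So all heavy vectors lie within $1/5$ of one of at most $4\Lambda$ unit vectors, which we call centers. If $\Theta\in\mathcal T$ and $\theta_1$ is not heavy, then (10) and the hypothesis of the theorem give
$$
\mathbb P_\Theta(\tau<T)\ge1/2. \tag{12}
$$

**Step 4. The instance.** We use the classical farthest-point construction of exposed points. For a unit vector $w$, let $x(w)$ maximize $w^\top x+\chi\|x\|^2$ over $\mathcal X'$, with ties broken in a fixed order. Put $\theta(w)=w+2\chi x(w)$. Expanding the square gives
$$
\theta(w)^\top(x(w)-x)\ge\chi\|x-x(w)\|^2\qquad\text{for all }x\in\mathcal X'.
$$
The direction of $\theta(w)$ is within $4\chi\le1/5$ of $w$.

Discard every $w$ within $2/5$ of a center. This removes spherical measure at most $4\Lambda2^{-d}\le1/2$. For the remaining $w$, the direction of $\theta(w)$ is not heavy.

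Some arm $x_\star$ equals $x(w)$ on a remaining set of measure at least $e^{-3L\alpha d}/2$. By Lemma B.1, for small $\alpha$ the $\chi$-neighborhood of this set has measure above $1/2$. That neighborhood meets its reflection, so the set contains $w,w'$ with $\|w+w'\|\le2\chi$.

Let $\theta_1$ and $\theta'$ be the directions of $\theta(w)$ and $\theta(w')$. Then $\|\theta_1+\theta'\|/2\le5\chi<\kappa$, and both vectors lie in the convex cone
$$
N=\Big\{\theta:\ \theta^\top(x_\star-x)\ge\tfrac\chi2\|\theta\|\,\|x-x_\star\|^2\ \text{ for all }x\in\mathcal X'\Big\}.
$$
If $\theta'=-\theta_1$, then $\mathcal X'=\{x_\star\}$ and $N=\mathbb R^d$. Otherwise $N$ contains the arc from $\theta_1$ to $\theta'$. In both cases, $N$ contains a unit vector $\theta_2$ with $\|\theta_1+\theta_2\|/2=\kappa$. Take $\Theta=(\theta_1,\theta_2,\dots,\theta_2)\in\mathcal T$.

**Step 5. The regret.** For $\ell=1,2$, the set
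$$
\{x:\theta_\ell^\top(x_\star-x)\ge\tfrac\chi2\|x-x_\star\|^2\}
$$
is a ball containing $\mathcal X'$. By (11) and (12), with probability at least $3/8$ we have $D_\tau\ge\alpha d$ and
$$
\Delta_\Theta(x_t)\ge\tfrac\chi2\|x_t-x_\star\|^2\qquad\text{for all }t\le\tau.
$$
Apply Hadamard's inequality in an orthonormal basis in which $x_\star$ is a multiple of the first vector. On this event,
$$
\alpha d\le D_\tau\le\log\Big(1+\frac T{\alpha d}\Big)+\frac1{\alpha d}\sum_{t\le\tau}\|x_t-x_\star\|^2 .
$$
The logarithm is at most $\alpha d/2$. Hence $R(T)\ge\chi\alpha^2d^2/4$ with probability at least $3/8$. ∎

## B Technical Lemmas

The following results are quoted from the literature.

**Lemma B.1 (Spherical caps; Lévy's isoperimetric inequality; Rogers, 1963).** Fix $\phi\in(0,\pi/2)$. A cap of angular radius $\phi$ in $S^{m-1}$ has normalized measure $(\sin\phi)^{m+o(m)}$, and $(\sin\phi)^{-m+o(m)}$ such caps suffice to cover the sphere. If a Borel set has at least the measure of this cap, its angular $u$-neighborhood has at least the measure of a cap of radius $\phi+u$.

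**Lemma B.2 (Shapley–Folkman; Starr, 1969).** Let $A_1,\dots,A_k\subset\mathbb R^2$. Every point of $\sum_i\operatorname{conv}A_i$ can be written as $\sum_ia_i$ with $a_i\in\operatorname{conv}A_i$ for all $i$, and $a_i\in A_i$ for all but at most two $i$.

**Lemma B.3 (VC bounds).** Let $P$ be a probability measure, and let $\mathcal H$ be a class of sets with VC dimension $V\ge1$.

(a) (Vapnik–Chervonenkis; a consequence of Theorem 5.1 in Boucheron et al., 2005.) Let $P_m$ be the empirical measure of $m$ independent samples, and let $\xi=4(V\log(2m+1)+\log(8/\delta))/m$. With probability at least $1-\delta$, all $H\in\mathcal H$ satisfy $P(H)\le2P_m(H)+\xi$ and $P_m(H)\le2P(H)+\xi$.

(b) (Haussler and Welzl, 1987.) For $u\in(0,1/2)$, some set of $O(Vu^{-1}\log(V/u))$ points in the support of $P$ meets every $H\in\mathcal H$ with $P(H)>u$.

**Lemma B.4 (Change of measure; Kaufmann et al., 2016).** Let the noise be $N(0,I_L)$ and let $\delta\le1/4$. Suppose an event determined at an almost surely finite stopping time $\tau$ has probability at least $1-\delta$ under $\Theta$ and at most $\delta$ under $\Theta'$. Then
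$$
\frac12\,\mathbb E_\Theta\sum_{t\le\tau}\|(\Theta-\Theta')^\top x_t\|^2\ge\log\frac1{2.4\delta}.
$$

## C Limitations

- The threshold concerns the best arm set of a given size. A large arm set need not satisfy Theorem 4.4, and we make no claim of computational efficiency.
- The number of objectives and the agreement parameters are fixed as $d$ grows. The assumption $\kappa_0>0$ excludes, for example, exactly opposite objectives.
- A factor $\log^4d$ separates Theorems 5.2 and 5.3. The latter applies to policies that learn the parameter within $e^{cd}$ rounds. We do not prove it for algorithms that only identify the front.
- The sample bound in Theorem 5.1 depends on the smallest gap. Elimination designs achieve a sum over the $d$ smallest gaps (Kone et al., 2025), but they sample dominated arms to do so.
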